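\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\ph}{\hat{\mathbf{p}}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\n}{\mathbf{n}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\Nt}{\tilde{\mathbf{N}}}
\newcommand{\Ns}{\tilde{\mathbf{N}}^\star}
\newcommand{\Pb}{\bar\Phi}
\newcommand{\dd}{\,\mathrm{d}}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}

\title{Markov Chain Analysis of Evolution Strategies\\
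on Linear Problems with Arbitrary Convex Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the $(1,\lambda)$-Evolution Strategy with constant step-size
$\sigma$ and resampling, maximizing a linear function over a closed convex set.
Divergence at a positive, unquantified rate was known for a half-space. We treat
every closed convex set with non-empty interior. Let $\rho$ be the length of the
projection of the unit gradient on the recession cone, and $c_\lambda$ the
unconstrained progress coefficient. We prove that the asymptotic progress per
iteration lies almost surely between $\sigma c_\lambda\rho^2$ and
$\sigma c_\lambda\rho$, that neither bound can be improved, and that for $\rho>0$
the algorithm escapes in the direction of the projection. On every polyhedron the
rate exists and is deterministic. For a single constraint we find an explicit
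equivalent of the rate for large $\lambda$, uniform in the constraint angle.
\end{abstract}

\section{Introduction}

Evolution Strategies (ES) optimize a function $f:\R^n\to\R$ by drawing Gaussian
candidates around a parent and comparing their $f$-values. When the variables are
constrained, the simplest option is resampling: a candidate is redrawn until it is
feasible. A linear objective is the basic test for such a method. It describes a
parent that is many step-sizes away from an optimum, and the test is passed if $f$
grows at a steady pace.

For one linear constraint, Arnold \cite{arnold11} described the $(1,\lambda)$-ES
with resampling through an approximate steady-state model. Chotard, Auger and
Hansen \cite[Theorem~1]{cah14} then proved that, with constant step-size,
$f(\X_t)/t$ converges in probability to a positive constant. They later added the
convergence of the expected one-step progress and an analysis of cumulative
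step-size adaptation with cumulation parameter one \cite{cah15}. Chotard and
Hole\v{n}a \cite{ch14} obtained almost sure convergence and allowed non-Gaussian
steps. These theorems all concern a half-space. They express the rate as an
integral against an unknown invariant measure, and its size is obtained by
simulation. Conical domains have been studied with approximate models
\cite{arnold14,spettel}. We know of no proof of divergence for general polyhedra or
convex sets.

The existing proofs rest on the distance to the constraint being a one-dimensional
ergodic Markov chain. With several constraints, some distances remain bounded while
others grow, and on a curved boundary there is in general no finite-dimensional
stationary regime. The probability of drawing a feasible candidate need not even be
bounded away from zero. Our aim is to remove the restriction on the domain and to
quantify the rate. Let $\rho\in[0,1]$ be the largest slope of $f$ along a ray
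contained in the domain, with $\|\nabla f\|=1$. We show that, almost surely,
\[
\sigma c_\lambda\rho^2\le\liminf_{t\to\infty}\frac{f(\X_t)}{t}
\le\limsup_{t\to\infty}\frac{f(\X_t)}{t}\le\sigma c_\lambda\rho\enspace,
\]
whatever the dimension and the number of constraints (Theorem~\ref{th:convex}). On
polyhedra the limit exists (Theorem~\ref{th:poly}), and both bounds are approached
(Proposition~\ref{pr:sharp}). In the setting of \cite{cah14} we determine the limit
explicitly up to a factor tending to one as $\lambda\to\infty$
(Theorem~\ref{th:single}).

The main tool is a pair of drift inequalities for the selected step that hold on
every convex domain. They come from Gaussian integration by parts, as in Stein's
lemma \cite{stein}, and from the one-dimensional case of the isoperimetric
inequality of Bakry and Ledoux \cite{bl}. Controlling a constrained motion by its
squared distance to feasible points is classical for reflected diffusions
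\cite{tanaka}. The direction of escape that we find is the one known for projected
gradient iterations from the theory of nonexpansive maps \cite{pazy}.

Section~\ref{sc:problem} defines the algorithm and the problem, and
Section~\ref{sc:prelim} establishes the drift inequalities.
Sections~\ref{sc:convex}, \ref{sc:poly} and \ref{sc:single} treat convex sets,
polyhedra and half-spaces in turn. Section~\ref{sc:discuss} discusses the results.

\subsection*{Notations}

We write $\gamma$ for the standard Gaussian measure on $\R^n$ and $\varphi$ for the
standard Gaussian density in any dimension. The univariate distribution function is
$\Phi$, and $\Pb=1-\Phi$. The ratio $\varphi/\Pb$ is increasing and satisfies
$w^+\le\varphi(w)/\Pb(w)\le w^++1$, where $w^+=\max(w,0)$. The expected maximum of
$\lambda$ independent standard normal variables is $c_\lambda$; recall that
$c_\lambda\sim\sqrt{2\ln\lambda}$. The scalar product is $\x.\y$ and the first
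coordinate of $\x$ is $[\x]_1$. We use repeatedly that multiplying a density on
$\R$ by a non-increasing function, and normalizing, gives a stochastically smaller
law.

\section{Problem statement and algorithm definition}\label{sc:problem}

\subsection{$(1,\lambda)$-ES with resampling}

Fix $n\ge2$, $\lambda\ge2$, $\sigma>0$, a closed convex set $K\subset\R^n$ with
non-empty interior, and $\X_0\in K$. Given $\X_t$, the \emph{feasible steps}
$\Nt^1_t,\dots,\Nt^\lambda_t$ are independent standard Gaussian vectors, each
conditioned on $\X_t+\sigma\Nt_t^i\in K$. The \emph{selected step} $\Ns_t$ is the
one with the largest $f$-value, and
\[
\X_{t+1}=\X_t+\sigma\Ns_t\enspace.
\]
The sequence $(\X_t/\sigma)$ is the same algorithm with unit step-size on
$K/\sigma$. We therefore take $\sigma=1$ everywhere except in the statements of the
results on rates. We write $\E_\x$ for the expectation over one iteration started
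at $\x$, and drop the index $t$ from the steps.

\subsection{Linear fitness function with convex constraint}

The problem is
\begin{equation}\label{eq:problem}
\text{maximize } f(\x)=[\x]_1=\e_1.\x\quad\text{subject to }\x\in K\enspace.
\end{equation}
Let $C=\{\bu : K+\bu\subset K\}$ be the recession cone of $K$. It is a closed
convex cone, and it contains every limit of $\x_k/\|\x_k\|$ with $\x_k\in K$ and
$\|\x_k\|\to\infty$ \cite[Section~8]{rock}. Let $\p$ be the projection of $\e_1$ on
$C$, and put $\q=\e_1-\p$ and $\rho=\|\p\|$. Then
\begin{equation}\label{eq:moreau}
\p.\q=0\enspace,\qquad f(\p)=\rho^2\enspace,\qquad
\q.\bu\le0\ \text{ for all }\bu\in C\enspace.
\end{equation}
So $\rho$ is the maximum of $f$ on $\{\bu\in C:\|\bu\|\le1\}$. If $\rho>0$ we set
$\ph=\p/\rho$. Taking limits of $\x_k/\|\x_k\|$ in \eqref{eq:moreau} gives
\begin{equation}\label{eq:sublinear}
(\q.\x)^+=o(\|\x\|)\quad\text{as }\|\x\|\to\infty,\ \x\in K\enspace.
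\end{equation}
The problem of \cite{cah14} is $K=\{\x:\x.\n\le0\}$ with
$\n=(\cos\theta,\sin\theta,0,\dots,0)$ and $\theta\in(0,\pi/2)$. There
$\q=\cos\theta\,\n$ and $\rho=\sin\theta$.

\section{Preliminary results and definitions}\label{sc:prelim}

\subsection{Feasible steps}

We begin with bounds that do not involve the probability $\gamma(K-\x)$ of drawing
a feasible candidate.

\begin{lemma}\label{lm:moments}
For all $\x\in K$, $\E_\x\|\Nt^i\|^2\le n$ and $\E_\x\|\Ns\|^2\le\lambda n$. If a
closed convex set $K'\supset K$ coincides with $K$ in the open ball of center $\x$
and radius $r$, then the selected steps for $K$ and $K'$ can be coupled so that
their expected distance is at most $\min(2\sqrt{\lambda n},\,2\lambda n/r)$.
\end{lemma}

\begin{proof}
The set $K-\x$ is convex and contains the origin. Given its direction, $\Nt^i$
therefore has the length of a standard Gaussian vector truncated from above. This
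proves the first bound, and $\|\Ns\|^2\le\sum_i\|\Nt^i\|^2$ proves the second.

Now use the same Gaussian draws for $K$ and $K'$. The $i$th feasible steps can
differ only if the one for $K'$ has length at least $r$, which has probability at
most $n/r^2$. So the selected steps differ with probability at most
$\lambda n/r^2$. Their difference has $L^2$ norm at most $2\sqrt{\lambda n}$, and
the Cauchy--Schwarz inequality concludes.
\end{proof}

Let $h_\x$ and $F_\x$ be the density and distribution function of $[\Nt^i]_1$.
Marginals of log-concave functions are log-concave \cite{prekopa}, so
$h_\x/\varphi$ is a bounded log-concave function. In particular $F_\x$ is
Lipschitz, and is continuously differentiable except at two points at most. The
first inequality below is the one-dimensional Bakry--Ledoux inequality \cite{bl},
whose short proof we include.

\begin{lemma}\label{lm:marginal}
For $\x\in K$ and $s$ in the interior of the support of $h_\x$,
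\[
h_\x(s)\ge\varphi\big(\Phi^{-1}(F_\x(s))\big)\qquad\text{and}\qquad
s\,h_\x(s)\le nF_\x(s)\enspace.
\]
\end{lemma}

\begin{proof}
Drop the index $\x$. A supporting line of $\ln(h/\varphi)$ at $s$ gives $b\in\R$
such that $h(r)\le h(s)\varphi(r-b)/\varphi(s-b)$ for all $r$. Integrating on
either side of $s$, with $w=s-b$,
\[
h(s)\ge F(s)\frac{\varphi(w)}{\Phi(w)}\qquad\text{and}\qquad
h(s)\ge(1-F(s))\frac{\varphi(w)}{\Pb(w)}\enspace.
\]
Let $w_0=\Phi^{-1}(F(s))$. Since $\varphi/\Phi$ decreases and $\varphi/\Pb$
increases, the first bound is at least $\varphi(w_0)$ if $w\le w_0$, and the second
is if $w\ge w_0$.

For the other inequality we may assume $s>0$. Let
$B_s=\{\y\in K-\x:[\y]_1\le s\}$. For $r>1$ we have $r^{-1}B_{rs}\subset B_s$ and
$\gamma(r^{-1}B_{rs})\ge r^{-n}\gamma(B_{rs})$. Hence $F(rs)\le r^nF(s)$, which we
differentiate at $r=1$.
\end{proof}

\subsection{Selected step}

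A feasible step is selected when the $\lambda-1$ others are worse. So, as in
\cite[Lemma~3]{cah14}, the density of $\Ns$ is $\psi_\x\1_{K-\x}$, where
\begin{equation}\label{eq:psi}
\psi_\x(\y)=\frac{\lambda\,\varphi(\y)F_\x([\y]_1)^{\lambda-1}}{\gamma(K-\x)}
\enspace,\qquad\y\in\R^n\enspace.
\end{equation}
We define the \emph{mean step} and the \emph{gain} by
\[
\m(\x)=\E_\x\Ns\enspace,\qquad
A(\x)=\lambda(\lambda-1)\int_\R h_\x^2F_\x^{\lambda-2}\dd s\enspace.
\]
Without constraint, $\m=A\e_1$ and $A=c_\lambda$. The next proposition shows what
remains of this under convex constraints.

\begin{proposition}\label{pr:drift}
Consider the $(1,\lambda)$-ES on problem \eqref{eq:problem}. For every $\x\in K$,
$\bu\in C$ and $\z\in K$,
\begin{align}
A(\x)&\ge c_\lambda\enspace,\label{eq:gain}\\
\m(\x).\bu&\ge A(\x)f(\bu)\enspace,\label{eq:ray}\\
\E_\x\|\x+\Ns-\z\|^2&\le\|\x-\z\|^2-2A(\x)\big(f(\z)-f(\x)\big)+2\lambda n
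\enspace.\label{eq:square}
\end{align}
Equality holds in \eqref{eq:ray} if also $-\bu\in C$.
\end{proposition}

\begin{proof}
Drop the index $\x$ and put $B=K-\x$. By Lemma~\ref{lm:marginal}, a change of
variables and an integration by parts,
\[
A\ge\lambda(\lambda-1)\int_0^1\varphi(\Phi^{-1}(u))u^{\lambda-2}\dd u
=\lambda(\lambda-1)\int\varphi^2\Phi^{\lambda-2}
=\lambda\int s\varphi(s)\Phi(s)^{\lambda-1}\dd s=c_\lambda\enspace.
\]
The function $\psi$ is locally Lipschitz, and outside at most two hyperplanes
\[
\nabla\psi(\y)=-\y\psi(\y)+\frac{\lambda(\lambda-1)\varphi(\y)}{\gamma(B)}
\,h([\y]_1)F([\y]_1)^{\lambda-2}\,\e_1\enspace.
\]
This is bounded by a constant times $(1+\|\y\|)\varphi(\y)$, which justifies the
two differentiations under the integral below.

Since $B+\epsilon\bu\subset B$, we have $\int_B\psi(\y+\epsilon\bu)\dd\y\le1$ for
$\epsilon\ge0$, with equality at $\epsilon=0$. The right derivative at $0$, which
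equals $-\m.\bu+Af(\bu)$, is thus non-positive. This is \eqref{eq:ray}, and applying
it to $\pm\bu$ gives the equality case.

Let $\bd=\z-\x\in B$. For $\epsilon\in[0,1)$ the map
$\y\mapsto\y+\epsilon(\bd-\y)$ sends $B$ into itself, so
\[
(1-\epsilon)^n\int_B\psi\big(\y+\epsilon(\bd-\y)\big)\dd\y\le1\enspace,
\]
again with equality at $0$. Differentiating,
\[
-n-\m.\bd+\E_\x\|\Ns\|^2+Af(\bd)
-\lambda(\lambda-1)\int s\,h^2F^{\lambda-2}\dd s\le0\enspace.
\]
By Lemma~\ref{lm:marginal},
$\lambda(\lambda-1)\int sh^2F^{\lambda-2}\le
n(\lambda-1)\int\lambda hF^{\lambda-1}=n(\lambda-1)$. Hence
$\m.\bd\ge Af(\bd)+\E_\x\|\Ns\|^2-\lambda n$. Expanding $\E_\x\|\Ns-\bd\|^2$ yields
\eqref{eq:square}.
\end{proof}

\section{Convex constraint case}\label{sc:convex}

For a Lipschitz function $V$ on $K$, let $\Delta V(\x)=\E_\x V(\x+\Ns)-V(\x)$ and
\[
M_t=V(\X_t)-V(\X_0)-\sum_{k<t}\Delta V(\X_k)\enspace.
\]
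By Lemma~\ref{lm:moments}, $\Delta V$ is bounded and $(M_t)$ is a martingale whose
increments are bounded in $L^2$. The strong law for such martingales gives
\begin{equation}\label{eq:mart}
\max_{k\le t}|M_k|=o(t)\quad\text{almost surely.}
\end{equation}
In particular $\|\X_t\|=O(t)$. The following lemma turns a bound on the drift of a
squared distance into an almost sure statement.

\begin{lemma}\label{lm:distance}
Let $D\ge0$ be Lipschitz on $K$ and satisfy
$\E_\x D(\x+\Ns)^2\le D(\x)^2+b(\x)$, where $b\ge0$ and $b(\X_t)=o(t)$ almost
surely. Then $D(\X_t)=o(t)$ almost surely.
\end{lemma}

\begin{proof}
By Jensen's inequality, $\Delta D\le b/(2D)$ wherever $D>0$. Fix $\epsilon>0$ and a
trajectory on which $b(\X_k)\le2\epsilon^2k$ for $k\ge k_0$. For $t>k_0$, let $j$
be the last $k\in[k_0,t]$ with $D(\X_k)\le\epsilon k$, or $j=k_0$ if there is none.
Then $\Delta D(\X_k)\le\epsilon$ for $j<k<t$, so with $M$ the martingale of $D$,
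\[
D(\X_t)\le\max\big(D(\X_{k_0}),\epsilon t\big)+\sup|\Delta D|+\epsilon t
+2\max_{k\le t}|M_k|\enspace.
\]
By \eqref{eq:mart}, $\limsup D(\X_t)/t\le2\epsilon$.
\end{proof}

We also need to know that constraints cannot make the parent move away faster than
it does without them.

\begin{lemma}\label{lm:radial}
Suppose $\mathbf0\in K$ and let $V(\x)=\|\x\|$. Then
$\limsup\Delta V(\x)\le c_\lambda$ as $\|\x\|\to\infty$ in $K$.
\end{lemma}

\begin{proof}
Put $a=\|\x\|\ge1$. Given the direction $\bu$ of $\x+\Nt^i$, its length has density
proportional to $r^{n-1}\exp(-r^2/2+r\,\x.\bu)$ on an interval starting at $0$. As
$\x.\bu\le a$, the ratio of this density to $r^{n-1}\varphi(r-a)$ is non-increasing
on $(0,\infty)$. So $\|\x+\Nt^i\|-a$ is stochastically smaller than a variable with
density proportional to $(1+s/a)^{n-1}\1_{s>-a}\,\varphi(s)$. Hence $\Delta V(\x)$
is at most the expected maximum of $\lambda$ independent such variables. The factor
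in front of $\varphi(s)$ tends to $1$ and is at most $e^{(n-1)|s|}$, so this
expectation tends to $c_\lambda$ by dominated convergence.
\end{proof}

\begin{theorem}\label{th:convex}
Let the $(1,\lambda)$-ES with resampling and constant step-size $\sigma$ run on
problem \eqref{eq:problem}, with $K$ any closed convex set with non-empty interior.
For every $\X_0\in K$, almost surely,
\begin{equation}\label{eq:main}
\sigma c_\lambda\rho^2\le\liminf_{t\to\infty}\frac{f(\X_t)}{t}
\le\limsup_{t\to\infty}\frac{f(\X_t)}{t}\le\sigma c_\lambda\rho\enspace.
\end{equation}
If $\rho>0$, then moreover $\X_t/\|\X_t\|\to\ph$ almost surely. In particular, $f$
diverges at linear speed if and only if $K$ contains a ray along which $f$
increases.
\end{theorem}

\begin{proof}
After a translation, $\X_0=\mathbf0$. Suppose first that $\rho>0$, and let
$s_t=(\ph.\X_t)^+$. By \eqref{eq:gain} and \eqref{eq:ray},
$\m.\ph\ge A\rho\ge c_\lambda\rho$. With \eqref{eq:mart} this gives
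$\liminf s_t/t\ge c_\lambda\rho$. With Lemma~\ref{lm:moments} it gives
$A\le\sqrt{\lambda n}/\rho$. Since $\|\X_t\|\to\infty$, Lemma~\ref{lm:radial} and
\eqref{eq:mart} show that
\[
\limsup s_t/t\le\limsup\|\X_t\|/t\le c_\lambda\enspace.
\]

Let $D$ be the distance to the ray $\R_+\p\subset K$. The point of this ray nearest
to $\x$ is $\z=(\ph.\x)^+\ph$, and
\[
f(\z)-f(\x)=\p.(\z-\x)-\q.\x\ge-\q.\x\enspace.
\]
By \eqref{eq:square}, $D$ satisfies the inequality of Lemma~\ref{lm:distance} with
$b(\x)=2\sqrt{\lambda n}\,(\q.\x)^+/\rho+2\lambda n$. Moreover $b(\X_t)=o(t)$, by
\eqref{eq:sublinear} and $\|\X_t\|=O(t)$. Therefore
\begin{equation}\label{eq:direction}
\X_t=s_t\ph+o(t)\quad\text{almost surely.}
\end{equation}
As $f(\ph)=\rho$, both claims follow.

If $\rho=0$, then $\q=\e_1$ and \eqref{eq:sublinear} gives
$\limsup f(\X_t)/t\le0$. Let $D$ be the distance to $K\cap\{f\ge0\}$. The point
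$\z$ of this set nearest to $\x\in K$ satisfies $f(\z)\ge f(\x)$, so
Lemma~\ref{lm:distance} applies with $b=2\lambda n$. Hence
$f(\X_t)\ge-D(\X_t)=o(t)$.
\end{proof}

When the gradient is itself a recession direction, $\rho=1$ and the rate is exactly
the unconstrained one, $\sigma c_\lambda$.

\section{Polyhedral constraint case}\label{sc:poly}

In this section $K$ is defined by finitely many constraints
$g_i(\x)=b_i-\n_i.\x\ge0$ with $\|\n_i\|=1$. Then
$C=\{\bu:\n_i.\bu\le0\text{ for all }i\}$, and $\rho>0$ exactly when the linear
program \eqref{eq:problem} is unbounded. We assume $\rho>0$. We make no
non-degeneracy assumption, so the constraints may be redundant or linearly
dependent.

For a set $I$ of indices, $K_I$ is the polyhedron defined by the constraints in
$I$, and $\m_I$ and $A_I$ are its mean step and gain. We single out the constraints
that will remain close to the parent. Let
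\[
C_0=\{\bu\in C:\q.\bu=0\}\enspace,\qquad
J=\{i:\n_i.\bu=0\text{ for all }\bu\in C_0\}\enspace.
\]
Let $H$ be the span of $(\n_i)_{i\in J}$, $\Pi$ the orthogonal projection on $H$,
and $S=K_J\cap H$. Since $\p\in C_0$, we have $\p\perp H$. By adding one vector of
$C_0$ for each $i\notin J$, we obtain
\begin{equation}\label{eq:u0}
\bu_0\in C_0\quad\text{with}\quad\n_i.\bu_0<0\ \text{ for all }i\notin J\enspace.
\end{equation}

The set $K_J$ is invariant under translations orthogonal to $H$. For the algorithm
run on $K_J$, the law of the steps therefore depends on $\x$ only through $\Pi\x$,
and the projection of the parent is a Markov chain on $S$. We denote its kernel by
$Q$. For a half-space this is the chain of distances to the constraint studied in
\cite{cah14}.

\subsection{Study of the stability of the projected chain}

The next lemma is a form of strict complementarity in linear programming, followed
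by a drift condition.

\begin{lemma}\label{lm:coercive}
The map $\y\mapsto\q.\y$ attains its maximum on $S$ at some $\y_0$. With
$W(\y)=\|\y-\y_0\|$, there are $\alpha,\beta>0$ such that
$QW^2\le W^2-\alpha W+\beta$ on $S$.
\end{lemma}

\begin{proof}
Let $\bu$ satisfy $\n_i.\bu\le0$ for all $i\in J$. By \eqref{eq:u0},
$\bu+s\bu_0\in C$ for large $s$, so $\q.\bu\le0$. If $\q.\bu=0$, then
$\bu+s\bu_0\in C_0$, so $\bu\perp H$. Thus $\q.\bu<0$ for every non-zero recession
direction $\bu$ of $S$. It follows that $\q.\y\le\beta_0-\alpha_0\|\y\|$ on $S$ for
some $\alpha_0,\beta_0>0$, since otherwise a limit of vectors $\y_k/\|\y_k\|$ would
be a recession direction with $\q.\bu\ge0$. In particular $\y_0$ exists.

For $\y\in S$ we have $f(\y_0)-f(\y)=\q.(\y_0-\y)\ge0$, because $\p\perp H$. Apply
\eqref{eq:square} and \eqref{eq:gain} to $K_J$ with $\x=\y$ and $\z=\y_0$. As $\Pi$
is a contraction,
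\begin{equation}\label{eq:QW}
QW^2(\y)\le W^2(\y)-2c_\lambda\,\q.(\y_0-\y)+2\lambda n\enspace.
\end{equation}
The bound on $\q.\y$ concludes.
\end{proof}

The sequence $(\Pi\X_t)$ for the algorithm on $K$ follows $Q$ only approximately.
We therefore state the ergodic theorem in a form that tolerates perturbations. Its
proof is the Krylov--Bogolyubov argument.

\begin{proposition}\label{pr:stable}
The kernel $Q$ has a unique invariant probability measure $\pi$, and
\begin{equation}\label{eq:tail}
\pi(W>R)\le\sqrt2\,\beta/(\alpha R)\quad\text{for all }R>0\enspace.
\end{equation}
Let $(\Y_t)$ be a random sequence in $S$ such that, for each Lipschitz function $V$
bounded from below,
\begin{equation}\label{eq:typical}
\liminf_{t\to\infty}\frac1t\sum_{k<t}(QV-V)(\Y_k)\ge0\quad\text{almost surely.}
\end{equation}
Then the empirical measures of $(\Y_t)$ converge weakly to $\pi$ almost surely.
\end{proposition}

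\begin{proof}
By \eqref{eq:psi}, the next parent of the algorithm on $K_J$ has a density that is
positive on the interior of $K_J$ and continuous in $\x$ at each point. By
Scheff\'e's lemma its law is continuous in $\x$ in total variation. So $Q$
preserves bounded continuous functions. It is also irreducible with respect to the
Lebesgue measure on $S$, and hence has at most one invariant probability measure
\cite[Chapter~10]{mt}. (If $H=\{\mathbf0\}$ there is nothing to prove.)

Let $V_R=\sqrt{R^2+W^2}$. Jensen's inequality and Lemma~\ref{lm:coercive} give
\[
QV_R-V_R\le\frac{\beta-\alpha W}{2V_R}
\le\frac{\beta}{2R}-\frac{\alpha}{2\sqrt2}\1_{W\ge R}\enspace.
\]
By \eqref{eq:typical}, the upper frequency of the times with $W(\Y_k)\ge R$ is at
most $\sqrt2\beta/(\alpha R)$. Using all integers $R$, the empirical measures are
almost surely tight. Now apply \eqref{eq:typical} to $\pm V$, for $V$ in a
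countable family of bounded Lipschitz functions that determines measures. Every
weak limit point $\nu$ satisfies $\int(QV-V)\dd\nu=0$ on this family, so it is
invariant.

By \eqref{eq:mart}, the chain $Q$ itself satisfies \eqref{eq:typical}. Hence $\pi$
exists, and uniqueness gives the convergence. The frequency bound gives
\eqref{eq:tail}.
\end{proof}

\subsection{Divergence rate}

It remains to show that the other constraints are almost never close. This is
delicate for those parallel to $\p$, whose distance to the parent is $o(t)$.

\begin{lemma}\label{lm:rare}
For the algorithm on $K$, every $i\notin J$ and every $R>0$,
$\frac1t\sum_{k<t}\1_{g_i(\X_k)\le R}\to0$ almost surely.
\end{lemma}

\begin{proof}
Let $I=\{j:\n_j.\p=0\}\supset J$. For $j\notin I$ we have $\n_j.\p<0$, so
$g_j(\X_t)\to\infty$ by \eqref{eq:direction}. This settles the case $i\notin I$.
With Lemma~\ref{lm:moments} it also shows that $\m(\X_t)-\m_I(\X_t)\to\mathbf0$.

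Let $i\in I\setminus J$, and let $\bu$ be the unit vector proportional to
$\bu_0-(\bu_0.\ph)\ph$. Then $\n_j.\bu=0$ for $j\in J$ and $\n_j.\bu<0$ for
$j\in I\setminus J$. Also $\p.\bu=\q.\bu=0$, so $f(\bu)=0$. By
\eqref{eq:direction}, $\X_t.\bu=o(t)$, and \eqref{eq:mart} gives
\begin{equation}\label{eq:zero}
\frac1t\sum_{k<t}\m_I(\X_k).\bu\to0\enspace.
\end{equation}

Write the selected step for $K_I$ at $\x$ as $\y+s\bu$ with $\y\perp\bu$. Since
$f(\bu)=0$, the factor $F_\x^{\lambda-1}$ in \eqref{eq:psi} does not depend on $s$.
Given $\y$, the variable $s$ is therefore standard normal conditioned on
\[
s\ge a(\y):=\max_{j\in I\setminus J}\frac{\n_j.\y-g_j(\x)}{|\n_j.\bu|}\enspace.
\]
Its conditional mean $(\varphi/\Pb)(a(\y))$ is positive and increasing in $a(\y)$.
By Lemma~\ref{lm:moments}, $\|\y\|\le\sqrt{2\lambda n}$ with probability at least
$1/2$. Hence
\[
\m_I(\x).\bu\ge\frac12\,\frac{\varphi}{\Pb}
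\left(-\frac{R+\sqrt{2\lambda n}}{|\n_i.\bu|}\right)\1_{g_i(\x)\le R}\enspace,
\]
and \eqref{eq:zero} proves the claim.
\end{proof}

\begin{theorem}\label{th:poly}
Let the $(1,\lambda)$-ES with resampling and constant step-size $\sigma$ run on an
unbounded linear program \eqref{eq:problem} whose feasible polyhedron has non-empty
interior. For every $\X_0\in K$, almost surely,
\[
\frac{f(\X_t)}t\to v\quad\text{and}\quad\frac{\X_t}t\to\frac v{\rho^2}\,\p\enspace,
\qquad\text{where}\quad
v=\sigma\rho^2\int_SA_J\dd\pi\in[\sigma c_\lambda\rho^2,\sigma c_\lambda\rho]
\enspace.
\]
Here $S$, $A_J$ and $\pi$ are those of the polyhedron $K/\sigma$. The rate $v$
depends neither on $\X_0$ nor on the constraints outside $J$.
\end{theorem}

\begin{proof}
The sets $K$ and $K_J$ coincide in the open ball of center $\x$ and radius
$\min_{i\notin J}g_i(\x)$. By Lemmas~\ref{lm:moments} and~\ref{lm:rare}, their
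selected steps at $\X_k$ can be coupled with an expected distance $\epsilon_k$ such
that $\frac1t\sum_{k<t}\epsilon_k\to0$. For $V$ Lipschitz on $S$,
\[
\big|\Delta(V\circ\Pi)(\X_k)-(QV-V)(\Pi\X_k)\big|\le\mathrm{Lip}(V)\,\epsilon_k
\enspace.
\]
With \eqref{eq:mart}, this shows that $\Y_t=\Pi\X_t$ satisfies \eqref{eq:typical}.

The function $\m_J$ is bounded. It is continuous because the law of the selected
step is continuous in total variation and has bounded second moments. Since
$\|\m(\X_k)-\m_J(\Y_k)\|\le\epsilon_k$, Eq.~\eqref{eq:mart} and
Proposition~\ref{pr:stable} give
\begin{equation}\label{eq:velocity}
\X_t/t\to\int_S\m_J\dd\pi\quad\text{almost surely.}
\end{equation}
By \eqref{eq:direction} this limit is a multiple of $\p$. Both $\p$ and $-\p$ are
recession directions of $K_J$, so $\m_J.\p=\rho^2A_J$ by
Proposition~\ref{pr:drift}. The multiple is thus $\int A_J\dd\pi$. The bounds on
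$v$ are those of Theorem~\ref{th:convex}.
\end{proof}

The two bounds are the best that can be expressed in terms of $\lambda$, $\rho$ and
$\sigma$.

\begin{proposition}\label{pr:sharp}
Fix $\lambda\ge2$, $\sigma>0$ and $\rho\in(0,1)$. Over all dimensions and all
polyhedra with this value of $\rho$, the infimum of $v$ is $\sigma c_\lambda\rho^2$
and its supremum is $\sigma c_\lambda\rho$.
\end{proposition}

The proof is given in the appendix.

\section{Single constraint case}\label{sc:single}

We return to the half-space with constraint angle $\theta$, and write
$v(\lambda,\theta)$ for the rate. The projected chain is the distance
$\delta_t=-\X_t.\n$. From \cite[Eq.~(9)]{cah14},
\begin{equation}\label{eq:h}
h_\delta(s)=\frac{\varphi(s)\Pb(w)}{\Phi(\delta)}\enspace,\qquad
w=\frac{s\cos\theta-\delta}{\sin\theta}\enspace.
\end{equation}
Let $\xi$ be a standard exponential variable. Then $U=1-e^{-\xi/(\lambda-1)}$ is
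distributed as the minimum of $\lambda-1$ independent uniform variables. With
$s_U=F_\delta^{-1}(1-U)$, Theorem~\ref{th:poly} and the definition of $A$ read
\begin{equation}\label{eq:v}
v(\lambda,\theta)=\sigma\sin^2\theta\int A(\delta)\,\pi(\mathrm d\delta)\enspace,
\qquad A(\delta)=\lambda\,\E\,h_\delta(s_U)\enspace.
\end{equation}
Put $\omega=2\varphi(0)\approx0.798$, and define
\begin{equation}\label{eq:Psi}
L(w)=\int_w^\infty\Pb=\varphi(w)-w\Pb(w)\enspace,\qquad
\Psi(\kappa)=\kappa\int_\R\varphi(w)\,e^{-\kappa L(w)}\dd w\enspace.
\end{equation}
The map $L$ is a decreasing bijection from $\R$ to $(0,\infty)$, so
$G=\Pb\circ L^{-1}$ increases from $0$ to $G(\infty)=1$.

\begin{lemma}\label{lm:Psi}
We have $\Psi(\kappa)=\kappa\,\E\,G(\xi/\kappa)$. The function $\Psi$ is positive
and continuous on $(0,\infty)$, with $\Psi(\kappa)\sim\kappa$ as $\kappa\to0$ and
$\Psi(\kappa)\sim\sqrt{2\ln\kappa}$ as $\kappa\to\infty$.
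\end{lemma}

\begin{proof}
The variable $T=L^{-1}(\xi/\kappa)$ has distribution function $e^{-\kappa L}$ and
density $\kappa\Pb e^{-\kappa L}$. Integrating by parts gives
$\kappa\,\E\,\Pb(T)=\Psi(\kappa)$. This is the first identity, and it implies the
continuity and the behaviour at $0$. The density also gives
$\Psi(\kappa)=\E\,(\varphi/\Pb)(T)$, so $0\le\Psi(\kappa)-\E\,T^+\le1$. Since
$\ln L(w)\sim-w^2/2$ as $w\to\infty$, we have $T/\sqrt{2\ln\kappa}\to1$ almost
surely. Since $L(w)\le e^{-w^2/2}$ for $w\ge0$, we have
$T^+\le\sqrt{2\ln\kappa}+\sqrt{2(-\ln\xi)^+}$ for $\kappa\ge1$. Dominated
convergence concludes.
\end{proof}

We next bound the gain from above, for every distance to the constraint.

\begin{lemma}\label{lm:upper}
Let $\chi=\omega\tan\theta$. For all $\delta\ge0$,
$\sin\theta\,A(\delta)\le\frac{\lambda}{\lambda-1}\Psi\big((\lambda-1)\chi\big)$.
\end{lemma}

\begin{proof}
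We can write $[\Nt^i]_1=\cos\theta\,(\Nt^i.\n)+\sin\theta\,Z$, where $Z$ is standard
normal and independent of $\Nt^i.\n$, and the latter has density at most $\omega$.
Fix $s$ and put $u=1-F_\delta(s)$. The variable
$T=(s-\cos\theta\,\Nt^i.\n)/\sin\theta$ has density at most $\chi$, and
\[
u=\E\,\Pb(T)\enspace,\qquad\sin\theta\,h_\delta(s)=\E\,\varphi(T)\enspace.
\]
Let $a=L^{-1}(u/\chi)$ and $r=\varphi(a)/\Pb(a)$. The function $\varphi-r\Pb$ is
negative before $a$ and positive after it. Therefore
\[
\E\,\varphi(T)-ru\le\chi\int_a^\infty(\varphi-r\Pb)=\chi\Pb(a)-ru\enspace,
\]
that is, $\sin\theta\,h_\delta(s)\le\chi G(u/\chi)$. We conclude with
$U\le\xi/(\lambda-1)$, Eq.~\eqref{eq:v} and Lemma~\ref{lm:Psi}.
\end{proof}

For the lower bound we need to locate the invariant measure. The following lemma is
proved in the appendix.

\begin{lemma}\label{lm:pi}
Fix $\theta_1<\pi/2$. As $\lambda\to\infty$, uniformly in $\theta\le\theta_1$,
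\[
\int\big(\min(\delta,2)^2+(\delta-2)^+\big)\,\pi(\mathrm d\delta)
\le\big(\sin\theta+o(1)\big)^2\enspace.
\]
\end{lemma}

\begin{theorem}\label{th:single}
For the $(1,\lambda)$-ES with resampling and constant step-size $\sigma$ under one
linear constraint, for all $\lambda\ge2$ and $\theta\in(0,\pi/2)$,
\[
c_\lambda\sin^2\theta\le v(\lambda,\theta)/\sigma
\le\min\big(c_\lambda\sin\theta,\ \omega\lambda\sin^2\theta\big)\enspace.
\]
Moreover, with $\Psi$ defined in \eqref{eq:Psi},
\begin{equation}\label{eq:equiv}
\lim_{\lambda\to\infty}\ \sup_{0<\theta<\pi/2}
\left|\frac{v(\lambda,\theta)}{\sigma\sin\theta\;\Psi(\omega\lambda\sin\theta)}-1
\right|=0\enspace.
\end{equation}
\end{theorem}

\begin{proof}
The first claim follows from Theorem~\ref{th:convex}, Eq.~\eqref{eq:v} and
$h_\delta\le\omega$. Put $\kappa=\omega\lambda\sin\theta$. For \eqref{eq:equiv} it
suffices to consider sequences with $\lambda\to\infty$,
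$\theta\to\theta_0\in[0,\pi/2]$ and $\kappa\to\kappa_0\in[0,\infty]$. If
$\theta_0=\pi/2$, the first claim gives
$v\sim c_\lambda\sim\sqrt{2\ln\lambda}\sim\Psi(\kappa)$. Assume then
$\theta_0<\pi/2$. We must show that $\sin\theta\int A\dd\pi\sim\Psi(\kappa)$.

The ratio $(\lambda-1)\chi/\kappa$ tends to $1/\cos\theta_0$. This limit is $1$
unless $\theta_0>0$, in which case $\kappa_0=\infty$. In either case
$\Psi((\lambda-1)\chi)\sim\Psi(\kappa)$ by Lemma~\ref{lm:Psi}, and
Lemma~\ref{lm:upper} gives the upper bound. For the lower bound we fix $\xi>0$,
note that $\lambda U\to\xi$, and write $s=s_U$, with $w$ as in \eqref{eq:h}.

\emph{Case $\kappa_0<\infty$.} Here $\theta\to0$. Take any sequence of distances
$\delta\to0$. Integrating \eqref{eq:h} from $s$ to $\infty$ gives $U\le\chi L(w)$.
So $\Pb(w)\ge G(U/\chi)$, where $U/\chi\to\xi/\kappa_0\in(0,\infty]$. In particular
$w$ is bounded from above, and $s=(\delta+w\sin\theta)/\cos\theta$ satisfies
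$\limsup s\le0$. On the other hand $h_\delta\ge\varphi/2$ on $(-\infty,0]$ and
$U\to0$, so $\liminf s\ge0$. Thus $\liminf h_\delta(s)\ge\omega G(\xi/\kappa_0)$,
and Fatou's lemma yields
\[
\liminf\frac{\sin\theta\,A(\delta)}{\kappa}\ge\E\,G(\xi/\kappa_0)
=\lim\frac{\Psi(\kappa)}\kappa>0\enspace.
\]
By Lemma~\ref{lm:pi}, $\pi([0,\epsilon_\lambda])\to1$ for some
$\epsilon_\lambda\to0$. As the sequence $\delta$ was arbitrary, the last display
holds for the infimum of $A$ on $[0,\epsilon_\lambda]$. Since $A\ge0$, the lower
bound follows.

\emph{Case $\kappa_0=\infty$.} Take any bounded sequence of distances $\delta$. Put
$z=w/\cos\theta$, so that $s=\delta/\cos\theta+z\sin\theta$. Log-concavity of
$h_\delta$ gives $h_\delta(s)\ge U\ell$, where
\[
\ell=-\frac{h_\delta'(s)}{h_\delta(s)}
=s+\frac{\varphi(w)}{\Pb(w)\tan\theta}\ge s+\frac w{\tan\theta}
\ge\frac z{\sin\theta}\enspace.
\]
Hence $\lambda\sin\theta\,h_\delta(s)\ge\lambda Uz$. To bound $z$ from below, let
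$z'\ge1$ and $s'=\delta/\cos\theta+z'\sin\theta$. Integrating \eqref{eq:h} over
$[s',s'+\sin\theta]$,
\[
1-F_\delta(s')\ge\sin\theta\;
\varphi\Big(\frac\delta{\cos\theta}+(z'+1)\sin\theta\Big)\,
\Pb\big((z'+1)\cos\theta\big)\ge\sin\theta\;e^{-z'^2/2-cz'}\enspace,
\]
with $c$ constant along the sequence. For $z'=(1-\epsilon)\sqrt{2\ln\kappa}$ with
$\epsilon\in(0,1)$, the right-hand side eventually exceeds
$U\sim\xi\omega\sin\theta/\kappa$, and then $z\ge z'$. Fatou's lemma gives
\[
\liminf\frac{\sin\theta\,A(\delta)}{\sqrt{2\ln\kappa}}\ge\E\,\xi=1\enspace.
\]
This again holds for the infimum of $A$ on $[0,R]$, for every $R$. By
Lemma~\ref{lm:pi}, $\limsup\pi((R,\infty))\le1/(R-2)$ for $R>2$. Letting
$R\to\infty$ and using Lemma~\ref{lm:Psi} completes the proof.
\end{proof}

The simulations in \cite{cah14} indicated that $v/(\sigma\lambda)$ is roughly
$\theta^2$ at small angles, and decreases with $\lambda$ at larger ones.
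Theorem~\ref{th:single} proves this for large populations and identifies the
constant. The progress per evaluation of $f$ is equivalent to
$\sigma\omega\sin^2\theta\,\Psi(\kappa)/\kappa$, and $\Psi(\kappa)/\kappa$
decreases from $1$ to $0$. So $v\sim\sigma\omega\lambda\theta^2$ when
$\lambda\theta\to0$, whereas $v\sim\sigma\sin\theta\sqrt{2\ln(\lambda\theta)}$ when
$\lambda\theta\to\infty$.

\section{Discussion}\label{sc:discuss}

With constant step-size, the $(1,\lambda)$-ES with resampling diverges at linear
speed on every convex domain that contains an improving ray, already for
$\lambda=2$. It follows the steepest such ray. No number of constraints, and no
narrowness of the domain, can reduce its rate below $\sigma c_\lambda\rho^2$. Under
one constraint, enlarging the population gives a linear speed-up until $\lambda$ is
of order $1/\theta$, and a logarithmic one afterwards.

We have not shown that $f(\X_t)/t$ converges on non-polyhedral sets with
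$0<\rho<1$. The examples approaching the lower bound have growing dimension, and
the best lower bound in a fixed dimension is not determined here. Finally, the
rates count iterations and not rejected candidates, and step-size adaptation is not
covered. Proposition~\ref{pr:drift} concerns a single iteration and is invariant
under scaling, so it remains available for the study of adaptive variants.

\section*{Appendix}

\begin{proof}[Proof of Proposition~\ref{pr:sharp}]
Let $\tau=\sqrt{1-\rho^2}$. We use orthonormal coordinates
$(a,b,\y)\in\R\times\R\times\R^d$ in which $f=\rho a-\tau b$. In both examples
below, $\p=\rho\e_a$ and $\q=-\tau\e_b$. The $a$-coordinates
$Z_1,\dots,Z_\lambda$ of the feasible steps are standard normal and independent of
the other coordinates.

For the supremum, take $d=0$ and $K=\{0\le b\le\epsilon\}$. Then
$f(\Ns)\ge\rho\max_iZ_i-\epsilon$, so $v\ge c_\lambda\rho-\epsilon$.

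For the infimum, take the cone $K=\{|y_j|\le\epsilon b,\ j=1,\dots,d\}$ with
$\epsilon\le1$. Here $K_J=K$ and $H=\{a=0\}$. Let $B_1,\dots,B_\lambda$ be the
$b$-coordinates of the offspring of $(a,b,\y)$. Their common law $\nu$ has density
proportional to
\begin{equation}\label{eq:B}
\varphi(r-b)\prod_{j=1}^d\big(\Phi(\epsilon r-y_j)-\Phi(-\epsilon r-y_j)\big)
\enspace,\qquad r>0\enspace.
\end{equation}
Let $\mathcal H(\nu)$ be the expectation of $Z_i$ at the index maximizing
$\rho Z_i-\tau B_i$. Then $\mathcal H\le c_\lambda$, and $\mathcal H$ is translation
invariant and, by coupling, uniformly continuous in total variation. It equals
$\rho c_\lambda$ at a normal law of variance one. By \eqref{eq:velocity} and
Theorem~\ref{th:poly},
\begin{equation}\label{eq:two}
v=\rho\int\mathcal H(\nu)\dd\pi\enspace,\qquad\int\m.\e_b\dd\pi=0\enspace.
\end{equation}
We show that $\nu$ is nearly normal of variance one, with $\pi$-probability close
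to one, when $d$ is large and $\epsilon$ is small.

On $S$ we have $\|(b,\y)\|\le b\sqrt{1+d}$. By \eqref{eq:QW},
Lemma~\ref{lm:coercive} holds with $\y_0=\mathbf0$ and constants independent of
$\epsilon$. By \eqref{eq:tail} there is $R=R(d)$ with $\pi(b>R)\le1/d$ for all
$\epsilon\le1$. Let $\epsilon\to0$ with $d$ fixed. Divided by $\omega\epsilon$,
each factor of the product in \eqref{eq:B} is at most $r$ and tends to $r$,
uniformly over the states with $b\le R$. So, uniformly over these states, $\nu$
converges in total variation to the law $\nu_b$ with density proportional to
$r^d\varphi(r-b)$ on $r>0$.

The mode of $\nu_b$ is $b+\zeta$, where $\zeta=\zeta(b)\in(0,\sqrt d]$ solves
$\zeta(b+\zeta)=d$. Centered at its mode, $\nu_b$ has density proportional to
\[
\varphi(s)\,\big((1+\zeta s/d)^+\big)^d\,e^{-\zeta s}\enspace.
\]
The factor multiplying $\varphi(s)$ is at most $1$ and is non-increasing in $|s|$
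on each half-line. This centered law therefore has second moment at most $1$. As
$d\to\infty$ the factor tends to $1$ for each $s$, uniformly in $\zeta\le d^{1/4}$.
So the centered law tends to the standard normal law in total variation, uniformly
in this range.

Under $\nu_b$, the second moment bound gives
$\E\min_i(B_i-b)\ge\zeta-\sqrt\lambda$. The second moments of $B_i-b$ are bounded
uniformly in $\epsilon$ by Lemma~\ref{lm:moments}. Hence for $\epsilon$ small
enough,
\[
\m.\e_b\ge\E\min_i(B_i-b)\ge\zeta-\sqrt\lambda-1\quad\text{on }\{b\le R\}\enspace.
\]
At every state, \eqref{eq:ray} gives $\rho A=\mathcal H(\nu)\le c_\lambda$ and
$\m.\e_b\ge-\tau A\ge-c_\lambda/\rho$. The second identity in \eqref{eq:two} now
yields, for large $d$,
\[
\pi\big(b\le R,\ \zeta>d^{1/4}\big)
\le\frac{c_\lambda/\rho}{d^{1/4}-\sqrt\lambda-1}\enspace.
\]
Let $d\to\infty$, with $\epsilon=\epsilon(d)$ small enough. The set
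$\{b\le R,\ \zeta\le d^{1/4}\}$ has $\pi$-probability tending to one, and
$\mathcal H(\nu)\to\rho c_\lambda$ uniformly on it. By \eqref{eq:two},
$\limsup v\le c_\lambda\rho^2$. Theorem~\ref{th:convex} supplies the opposite
inequalities.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:pi}]
Let $\delta'$ be the distance after one iteration from $\delta$, and put
$\mu=\delta-\cos\theta\,[\Ns]_1$. By \eqref{eq:psi}, given $[\Ns]_1$, the variable
$\delta'$ is normal with mean $\mu$ and variance $\sin^2\theta$, conditioned to be
non-negative. It is therefore stochastically smaller than $\mu^++\sin\theta\,|Z|$,
with $Z$ standard normal. For $\mu\ge0$ this follows by raising the truncation
point to $\mu$, and for $\mu<0$ from the likelihood ratio with the case $\mu=0$.

Let $a=\min(\delta,2)$ and $d=(\delta-2)^+$. Then $\mu^+\le d+Y$, where
$Y=\min_iY_i$ and $Y_i=(a-\cos\theta\,[\Nt^i]_1)^+$. By \eqref{eq:h},
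$h_\delta\le2\varphi$ everywhere and $h_\delta(s)\ge\varphi(s)/2$ for
$s\cos\theta\le a$. The first bound gives $\Pr(Y_i>y)\le2\Phi(2-y)$ for $y\ge2$.
The second gives $\Pr(Y_i>y)\le1-c(y)$ for all $y>0$, where $c(y)>0$ depends only
on $y$ and $\theta_1$. By dominated convergence,
\[
\E\,Y^2=\int_0^\infty2y\Pr(Y_1>y)^\lambda\dd y\to0
\]
uniformly in $\delta\ge0$ and $\theta\le\theta_1$. Minkowski's inequality gives
$\E\,\delta'^2\le(d+\eta)^2$, where $\eta=\sin\theta+o(1)$ does not depend on
$\delta$. Since $\delta^2=a^2+4d+d^2$, as soon as $\eta\le3/2$ we have
\[
\E\,\delta'^2-\delta^2\le\eta^2-a^2-(4-2\eta)d\le\eta^2-a^2-d\enspace.
\]
By \cite[Proposition~4]{cah14}, $\int e^{\alpha\delta}\pi(\mathrm d\delta)<\infty$
for some $\alpha>0$. The left-hand side thus integrates to zero against $\pi$,
which proves the lemma.
\end{proof}

\end{document}
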